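\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{lemma}[theorem]{\indent Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Cs}{C_{\mathrm{sym}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tom}{\tilde{\omega}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\title{Lossless Symmetrization of the Gaussian Channel over Finite Rings Requires Dither}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear codes over a finite ring have codeword-independent performance under linear-programming and sum-product decoding when the channel seen by the code is symmetric under the additive group of the ring. The power-constrained AWGN channel can be given this symmetry, with arbitrarily small loss of capacity, if transmitter and receiver share a random dither. It is proved that the dither is necessary. For every signal-to-noise ratio $P>0$ there is a non-explicit constant $\eta(P)>0$ such that, whenever the symmetry holds exactly, the capacity loss and the dither entropy per channel use add up to at least $\eta(P)$. This holds for all finite abelian groups, all block lengths, and all modulators and receiver front ends, including those with private randomness. It is also proved that at high signal-to-noise ratio, with a randomized front end, a total of $1/(4P)+O(P^{-2})$ nats suffices and may be divided freely between capacity loss and dither.
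\end{abstract}

\section{Introduction}
The analysis of sum-product (SP) decoding \cite{RU} and of linear-programming (LP) decoding \cite{Feldman} usually begins by assuming that the all-zero codeword was sent. Flanagan \cite{Flanagan} justified this for linear codes over finite rings (see also \cite{FSBG}), under a symmetry condition on the combination of modulator and channel. A condition of the same kind underlies the recent threshold saturation theory for nonbinary codes \cite{LyuHe}. It is therefore natural to ask what it costs to make a physical channel satisfy the condition.

For the AWGN channel with signal-to-noise ratio $P$, three methods are well known. The first is a geometrically uniform constellation \cite{Forney} matched to the additive group of the ring. Such constellations are subject to the PSK limit \cite{Loeliger}; see \cite{Ahlswede71,CF} for other limitations of group codes. The second is to reduce the received signal modulo a lattice \cite{FTC}, which yields a symmetric channel of capacity close to $\frac12\log P$. The third uses a random dither known at both ends, as in channel adapters \cite{Hou}, random cosets \cite{BB}, and the modulo-lattice transformation of Erez and Zamir \cite{EZ}. Of the three, only this one reaches $\frac12\log(1+P)$. Lattice codes can achieve capacity without dither \cite{LB,dPZB}, but those results do not provide an exactly symmetric channel.

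In this work it is shown that no method without dither can be lossless, at any signal-to-noise ratio, and that the dither must have positive entropy per channel use. No structure is assumed of the modulator or of the receiver front end. In particular, the symmetry need not come from isometries of the signal space, so the argument for the PSK limit does not apply. The main step is to prove that near capacity the translations of the group must nevertheless act on the signals as approximately orthogonal matrices. These matrices are then shown to obey inconsistent anticommutation relations. A complementary construction halves the high-SNR loss of the undithered modulo-lattice channel, and removes the loss with a dither whose rate tends to zero as $P\to\infty$.

\section{General Framework}
The physical channel is
\[
Y=\sqrt{P}\,X+N ,
\]
where $X\in\RR^n$ and $N$ is an independent standard Gaussian vector. Logarithms are natural, and
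\[
c(s)=\tfrac12\log(1+s),\qquad C=c(P),\qquad r=\frac{P}{1+P}.
\]

Quantities are measured per real channel use. Thus $I$, $H$, $h$, $\KL$ and $\tr$ denote mutual information, entropy, differential entropy, relative entropy and trace, \emph{each divided by $n$}. In particular $h(N)=h_0:=\frac12\log 2\pi e$. A relative entropy between conditional laws is averaged over the conditioning variables. For random vectors we write
\[
\ip{x}{y}=\tfrac1n\E[x^Ty],\qquad \|x\|^2=\ip{x}{x},
\]
and $\mmse(x|B)=\|x-\E[x|B]\|^2$. Euclidean length is denoted by $|\cdot|$. All random variables take values in standard Borel spaces. A variable \emph{drawn given} $B$ is conditionally independent, given $B$, of everything constructed before it.

A \emph{scheme} of length $n$ consists of the following.
\begin{itemize}
\item A finite abelian group $\cA$, such as the additive group of a ring. The input $a$ is uniform on $\cA$.
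\item A finite-valued \emph{dither} $\Theta$, independent of $a$ and possibly constant.
\item A \emph{modulator}: any Markov kernel from $(a,\Theta)$ to $X$ with $\|X\|\le1$.
\item A \emph{front end}: any Markov kernel from $(Y,\Theta)$ to an output $S$ in a space $\Sigma$.
\end{itemize}
The channel seen by the code is the conditional law $V_a$ of $S$ given $a$. The \emph{rate} of the scheme is $I(a;S)$ and its \emph{dither rate} is $H(\Theta)$. The rate is at most $I(a;Y|\Theta)\le C$.

\section{Gaussian Observations}
\subsection{Known Results}
For a random vector $x$ let $x^{[s]}=sx+W_s$, where $W$ is a standard Brownian motion independent of everything else. This observation is equivalent to $\sqrt{s}\,x+N$. Below, $B$ is arbitrary side information.

(G1) By \cite{GSV},
\[
\frac{d}{ds}I(x;x^{[s]}|B)=\tfrac12\mmse(x|B,x^{[s]}).
\]
The right side is nonincreasing in $s$. If $\|x\|\le1$ it is at most $c'(s)$, and then $c(s)-I(x;x^{[s]}|B)$ is nonnegative and nondecreasing.

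(G2) Let $x,\tx\in\RR^n$ be finite-valued, and put
\[
f(s,u)=I(x,\tx;x^{[s]},\tx^{[u]}|B),
\]
with independent noises. Let $K_{11},K_{12},K_{21},K_{22}$ be the blocks of the covariance matrix of $(x,\tx)$ given $(B,x^{[s]},\tx^{[u]})$. By \cite{PP}, $f$ is jointly concave and
\begin{align*}
2f_s&=\E\tr K_{11}, & -2f_{ss}&=\E\tr K_{11}^2,\\
2f_u&=\E\tr K_{22}, & -2f_{uu}&=\E\tr K_{22}^2,\\
&& -2f_{su}&=\E\tr K_{21}K_{12}.
\end{align*}
Since $\E\tr K_{11}^2\ge(\E\tr K_{11})^2$, the function $e^{2f}$ is concave in $s$. This is a form of Costa's inequality \cite{Costa}.

(G3) By Talagrand's inequality \cite{Talagrand}, a vector $y$ with law $\mu$ can be coupled to a vector $y'$ with law $\gamma=\cN(m,v\Id)$ so that $\|y-y'\|^2\le2v\,\KL(\mu\|\gamma)$. We also apply this to conditional laws.

\subsection{Two Consequences}
The next two lemmas concern sequences of random variables. The first is a version of the continuity result of \cite{PW}. The second expresses the familiar fact that good codes have nearly Gaussian outputs \cite{SV}.

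\begin{lemma}\label{lem:cont}
Let $y,y'$ have bounded norms and $\|y-y'\|=o(1)$. Let $N$ be standard Gaussian and independent of $(y,y',B)$. Then $h(y+N|B)-h(y'+N|B)=o(1)$.
\end{lemma}
\begin{IEEEproof}
Write $N=\sqrt{1-\epsilon}N_1+\sqrt\epsilon N_2$. Then $y+N$ is the sum of $y'+\sqrt{1-\epsilon}N_1$ and $y-y'+\sqrt\epsilon N_2$. Data processing and (G1) give
\[
I(y;y+N|B)\le I(y';y'+N|B)+\frac{\epsilon\|y'\|^2}{2(1-\epsilon)}+\frac{\|y-y'\|^2}{2\epsilon}.
\]
Let $\epsilon\to0$ slowly, and then exchange $y$ and $y'$.
\end{IEEEproof}

\begin{lemma}\label{lem:white}
Fix $s,v>0$. Let $\xi\in\RR^n$ satisfy $\|\xi\|^2\le v$ and $I(\xi;\xi^{[s]}|B)\ge c(sv)-o(1)$. Then

(i) the law of $\sqrt s\,\xi+N$ given $B$ has relative entropy $o(1)$ with respect to $\cN(0,(1+sv)\Id)$;

(ii) $\|\E[\xi|B]\|=o(1)$;

(iii) $\ip{\xi}{M\xi}=v\,\E\tr M+o(1)$ for every matrix $M$ that is determined by $B$ and has bounded operator norm.
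\end{lemma}
\begin{IEEEproof}
The relative entropy in (i) is at most $c(sv)-I(\xi;\xi^{[s]}|B)$. Part (ii) follows from
\[
I(\xi;\xi^{[s]}|B)\le c\big(sv-s\|\E[\xi|B]\|^2\big).
\]
Let $\lambda_j$ be the eigenvalues of $(\Id+s\E[\xi\xi^T|B])/(1+sv)$. By the Gaussian maximum entropy bound, the relative entropy in (i) is at least $\frac1{2n}\E\sum_j(\lambda_j-1-\log\lambda_j)$. Each summand is at least $\psi(|\lambda_j-1|)$, where $\psi(t)=t-\log(1+t)$ is convex and increasing for $t\ge0$. Hence $\frac1n\E\sum_j|\lambda_j-1|=o(1)$, which gives (iii).
\end{IEEEproof}

\section{Main Result}

{\bf Symmetry Condition.}

For every $\beta\in\cA$ there is a bimeasurable bijection $\tau_\beta$ of $\Sigma$ that carries $V_a$ to $V_{a-\beta}$ for all $a\in\cA$.

This is the condition of \cite{Flanagan} with the isometry requirement removed. A scheme satisfying it is called \emph{symmetric}. Let $\Cs(P,D)$ be the supremum of the rates of symmetric schemes with dither rate at most $D$, over all lengths and all finite abelian groups. Define
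\[
R_0(P)=\tfrac12\log\frac{P+\sqrt{P(1+P)}}{2}+\tfrac12\big(\sqrt{1+P}-\sqrt P\big)^2 .
\]

\begin{theorem}\label{thm:main}
For every $P>0$ there is $\eta(P)>0$ such that, for all $D\ge0$,

(a) $\Cs(P,D)\le C-\eta(P)+D$;

(b) $\Cs(P,D)\ge\min\{C,\;R_0(P)+D\}$.

\noindent The bound in (b) is approached over prime fields, with modulators that are deterministic given the dither and with randomized front ends.
\end{theorem}

\subsection{Proof of Part (a)}
Suppose that (a) fails. Then there is a sequence of symmetric schemes with $I(a;S)\to C$ and $H(\Theta)\to0$. Throughout, $o(1)$ refers to this sequence, and $\ell=\frac1n\log|\cA|$.

\step{Step 1: Points and light side information.}

We have $I(a;Y)\ge I(a;S)-H(\Theta)=C-o(1)$, so
\[
I(X;Y|a)=I(X;Y)-I(a;Y)=o(1).
\]
By (G1), $\mmse(X|a,Y)\le\frac2PI(X;Y|a)=o(1)$. Thus, given $a$, the vector $X$ has a reproduction with vanishing information and vanishing distortion.

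A product of independent copies of a symmetric scheme is symmetric, with the same rate and dither rate. Replace each scheme by a sufficiently long product. The rate--distortion theorem \cite{Berger}, applied for each value of the input symbol, then gives a finite-valued function $J$ of $(a,X)$ with $H(J|a)=o(1)$ and $\mmse(X|a,J)=o(1)$. Put $\omega=(a,\Theta,J)$ and $x=x(\omega)=\E[X|\omega]$. Then
\begin{equation}\label{eq:point}
H(\omega|a)=o(1),\qquad \|x\|\le1,\qquad\|X-x\|=o(1).
\end{equation}

A \emph{point} is a random variable with the law of $\omega$. Its first component is its \emph{label}. Decorations are inherited, so the point $\omega'$ has label $a'$ and vector $x'$. By (\ref{eq:point}), replacing a point by its label changes a mutual information by $o(1)$. We use this without further comment.

Side information $E$ is \emph{light} for $\omega$ if $I(\omega;E)=o(1)$, or equivalently if $H(a|E)=\ell-o(1)$. Lemma~\ref{lem:cont} gives $I(x;x^{[P]})=C-o(1)$, and hence $\|x\|\to1$. Conditioning on $E$ lowers this mutual information by at most $I(\omega;E)$. So for light $E$, (G1) gives
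\begin{equation}\label{eq:sat}
I(x;x^{[s]}|E)=c(s)-o(1),\qquad 0\le s\le P .
\end{equation}
In particular, Lemma~\ref{lem:white} applies to $x$ with $v=1$ and $B=E$.

Let $\Pi(\cdot|S)$ be the posterior law of $a$ given $S$. By the symmetry condition, $(a-\beta,\tau_\beta(S))$ has the same law as $(a,S)$. Hence two conditionally independent samples from $\Pi(\cdot|S)$ have a translation-invariant joint law. That is, for some probability vector $\kappa$ on $\cA$,
\begin{equation}\label{eq:kappa}
\int\Pi(a'|S)\,V_a(dS)=\kappa(a'-a).
\end{equation}
This is the only use of the symmetry condition from here on.

\step{Step 2: Confusable pairs.}

We first show that when two points are confused at a signal-to-noise ratio just below $P$, the difference of their labels says little about either point.

\begin{lemma}\label{lem:pair}
Let $E$ be light for $\omega$ and determine its component $\Theta$. There is $p<P$ with $p\to P$ for which the following holds. Let $G_s=x^{[s]}$ for $s\le p$, and draw $\omega'$ from the conditional law of $\omega$ given $(G_p,E)$. Put $Z=a'-a$. Then

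(i) $\ip{x}{x'}=r+o(1)$;

(ii) $(E,Z)$ is light for $\omega$;

(iii) $I(\omega;\omega'|G_{P-t},E)\le t^2+o(1)$ for each fixed $t\in(0,P)$.
\end{lemma}
\begin{IEEEproof}
Let $\delta=C-I(x;x^{[P]}|E)+\|X-x\|^2$. Choose $\epsilon\to0$ with $\delta/\epsilon\to0$, and put $p=P-\epsilon$. Since $G_p$ is a sufficient statistic for the path, the joint law of $(\omega,\omega',E,(G_s)_{s\le p})$ is invariant under exchanging $\omega$ and $\omega'$. The two points have the same component $\Theta$.

(i) By (G1),
\[
\tfrac\epsilon2\mmse(x|G_p,E)\ge c(P)-c(p)-\delta\ge\frac{\epsilon}{2(1+P)}-\delta .
\]
Also $\mmse(x|G_p,E)\le1/(1+p)$. Therefore
\[
\ip{x}{x'}=\|x\|^2-\mmse(x|G_p,E)\to r .
\]

(ii) The process $W'_s=G_s-sx'$ is a Brownian motion independent of $(\omega',E)$. Extend it to time $P$ with fresh increments. Draw $X$ given $\omega$ and $X'$ given $\omega'$ as in the scheme, and put
\[
Y'=\sqrt P X'+W'_P/\sqrt P .
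\]
Let $S'$ be the output of the front end on $(Y',\Theta)$. Then $(\omega',X',Y',S')$ has exactly the law of the scheme. We show that $Y'$ is also a plausible channel output for $\omega$.

We have $\|\sqrt P\,Y'-G_p\|=o(1)$, so $\|Y'-\sqrt PX\|\to1$. Moreover
\begin{align*}
h(Y'|E)&\ge h_0+I(a';Y'|E)\ge h_0+C-o(1),\\
I(Y';\omega|E)&\le I(G_p;\omega|E)\le C .
\end{align*}
Hence $h(Y'|\omega,E)\ge h_0-o(1)$. Jensen's inequality, applied to the average over $X$ in the density of $Y$ given $\omega$, gives
\begin{multline*}
\KL(P_{Y'|\omega,E}\|P_{Y|\omega})\\
\le\tfrac12\log2\pi+\tfrac12\|Y'-\sqrt PX\|^2-h(Y'|\omega,E)\le o(1).
\end{multline*}
By the chain rule and data processing,
\begin{equation}\label{eq:KL1}
\KL(P_{S'|a,E}\|V_a)\le I(\omega;E|a)+o(1)=o(1).
\end{equation}

Next,
\[
G_p-\frac{p}{\sqrt P}Y'=p(x'-X')+\Big(W'_p-\frac pPW'_P\Big).
\]
The last term is white Gaussian noise of variance $p\epsilon/P$, independent of $(W'_P,\omega',X',E)$. Thus $I(a';Y',G_p|E)\le C+O(\delta/\epsilon)$. The pair $(a,S')$ is conditionally independent of $a'$ given $(Y',G_p,E)$, so
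\begin{equation}\label{eq:KL2}
I(a';a,E|S')\le I(a';E)+C+o(1)-I(a';S')=o(1).
\end{equation}
The sum of the left sides of (\ref{eq:KL1}) and (\ref{eq:KL2}) is the relative entropy of $P_{S',a'|a,E}$ with respect to $V_a(dS')\Pi(a'|S')$. Integrating out $S'$ and using (\ref{eq:kappa}), we obtain
\[
I(a,E;Z)\le\KL(P_{Z|a,E}\|\kappa)=o(1).
\]
This proves (ii).

(iii) Put $s=P-t$. Since $I(\omega;\omega'|G_s,G_p,E)=0$,
\[
I(\omega;\omega'|G_s,E)=I(\omega;G_p|G_s,E)-I(\omega;G_p|G_s,\omega',E).
\]
The first term is at most $t/(2(1+s))$ by (G1).

For the second, let $w=W'_p-W'_s$. This vector is Gaussian with variance $p-s$ and is independent of $(G_s,\omega',E)$. The second term therefore equals $I(w;\omega,G_s,\omega',E)$. Put $\zeta=x-G_s/(1+s)$. Then $\|\zeta\|^2\le1/(1+s)$, and by (i)
\[
\ip{w}{\zeta}=\ip{w}{x}=(p-s)\ip{x-x'}{x}=\frac{t}{1+P}+o(1).
\]
Estimating $w$ linearly from $\zeta$ bounds the second term below by
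\[
\frac{\ip{w}{\zeta}^2}{2(p-s)\|\zeta\|^2}\ge\frac{t(1+s)}{2(1+P)^2}-o(1).
\]
The difference of the two bounds is
\[
\frac{t^2(2+P+s)}{2(1+s)(1+P)^2}+o(1)\le t^2+o(1). \tag*{\IEEEQEDhere}
\]
\end{IEEEproof}

\step{Step 3: Translations act linearly.}

The next lemma is the main step. Conditionally independent copies are used as in the entropic Balog--Szemer\'edi--Gowers lemma \cite{Tao}. Weak Gaussian observations are used as in the pinning arguments of \cite{Montanari,Eldan}.

\begin{lemma}\label{lem:lin}
Let $E$ be light for the point $\omega$. There exist a point $\tom$, side information $F$ and a random orthogonal matrix $U$ such that, with $z=\tilde a-a$,

(i) $(\tom,E)$ has the same law as $(\omega,E)$;

(ii) $F$ determines $E$, $z$ and $U$, and is light for $\omega$;

(iii) $H(z|E)=\ell-o(1)$;

(iv) $\|\tx-Ux\|=o(1)$.
\end{lemma}
\begin{IEEEproof}
Adjoin $\Theta$ to $E$, which keeps $E$ light, and take $\omega'$, $G$, $Z$ from Lemma~\ref{lem:pair}. Draw $(\tom,\tom')$ from the conditional law of $(\omega,\omega')$ given $(E,Z)$. Then (i) holds, $\ip{\tx}{\tx'}=r+o(1)$, and
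\[
z=\tilde a-a=\tilde a'-a' .
\]
By Lemma~\ref{lem:pair}(ii),
\begin{equation}\label{eq:z}
H(z|\omega,\omega',G,E)=H(\tilde a|E,Z)=\ell-o(1).
\end{equation}
This proves (iii). It also shows that $B=(E,z)$ is light for $\omega$, and hence for $\tom$.

Write $\Omega=(\omega,\tom)$ and $\Omega'=(\omega',\tom')$. Exchanging $\Omega$ and $\Omega'$ preserves their joint law with $(G,B)$. Fix $t\in(0,P)$ and put $s=P-t$. Given $z$, the labels in $\Omega$ are determined by $a$, and those in $\Omega'$ by $a'$. So (\ref{eq:z}) and Lemma~\ref{lem:pair}(iii) give
\begin{equation}\label{eq:iota}
I(\Omega;\Omega'|G_s,B)\le t^2+o(1).
\end{equation}
Define $f$ as in (G2) for $x$, $\tx$ and $B$.

\emph{A local bound on $f$.} For $v\ge0$ let
\begin{align*}
y&=\E[\tx|G_s,B,\tx^{[v]}], \\
e(v)&=\mmse(\tx|G_s,B,\tx^{[v]}),\\
d(v)&=e(v)-\mmse(\tx|G_s,B,\tx^{[v]},\Omega').
\end{align*}
Define $y'$ in the same way as $y$ from $\tx'$, with independent noise. Conditioning on $(G_s,B,\tx^{[v]},\Omega')$ gives $\ip{\tx-y}{\tx'}\le\sqrt{d(v)}$. The symmetric argument gives $\ip{y}{\tx'-y'}\le\sqrt{d(v)}$, because the noise in $\tx^{[v]}$ is independent of everything else. Also $\ip{y}{y'}\le\|y\|^2\le1-e(v)$. Adding these three bounds,
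\[
e(v)\le1-r+2\sqrt{d(v)}+o(1),
\]
uniformly in $v$. By (G1) and (\ref{eq:iota}),
\[
\tfrac12\int_0^ud(v)\,dv=I(\tx^{[u]};\Omega'|G_s,B)\le t^2+o(1).
\]
Integrating the bound on $e(v)$ and using Cauchy--Schwarz, we obtain for fixed $u$
\begin{equation}\label{eq:local}
I(\tx;\tx^{[u]}|G_s,B)\le\frac{u}{2(1+P)}+t\sqrt{2u}+o(1).
\end{equation}

The noise in $G_s$ is not independent of $\tom$, but it nearly is:
\[
I(G_p;\tom|\omega,E)\le I(Z;\tom|E)=o(1).
\]
By (G3), $G_p$ is within $o(1)$ in norm of an observation of $x$ whose noise is independent of $(\Omega,E)$. Further, $G_s$ equals $(s/p)G_p$ plus independent white noise of variance $s(p-s)/p$, which is bounded away from zero. Apply Lemma~\ref{lem:cont} to $h(G_s|B)$ and to $h(G_s,\tx^{[u]}|B)$. It shows that the left side of (\ref{eq:local}) equals $f(s,u)-f(s,0)+o(1)$.

\emph{The limit of $f$.} The functions $f$ are concave and uniformly Lipschitz. Let $g$ be any subsequential limit. By (\ref{eq:sat}), $g(s,0)=g(0,s)=c(s)$ for $s\le P$. Concavity then gives
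\begin{equation}\label{eq:glower}
g(s,u)\ge c(s+u),\qquad s+u\le P .
\end{equation}
Apply (\ref{eq:local}) with $(\lambda t,\lambda u)$ in place of $(t,u)$, where $0<\lambda<1$. By concavity,
\begin{align*}
(1-\lambda)C+\lambda g(P-t,u)&\le g(P-\lambda t,\lambda u)\\
&\le C+\frac{\lambda(u-t)}{2(1+P)}+O(\lambda^{3/2}).
\end{align*}
Letting $\lambda\to0$ yields
\begin{equation}\label{eq:gupper}
g(s,u)\le C+\frac{s+u-P}{2(1+P)},\qquad 0<s<P .
\end{equation}
Fix $u\in(0,P)$. By (G2), $e^{2g(s,u)}$ is concave in $s$. By (\ref{eq:glower}) and (\ref{eq:gupper}), at $s=P-u$ it equals $1+P$ and has left derivative at least $1$. Hence $e^{2g(s,u)}\le1+s+u$ for $s\le P-u$. Together with (\ref{eq:glower}), this proves
\[
f(s,u)\to c(s+u),\qquad s+u\le P .
\]
The gradients converge too, locally uniformly in the interior of this triangle \cite[Theorem 25.7]{Rock}.

\emph{The matrix $U$.} Fix $0<\epsilon<P/4$. Let $(s,u)$ be independent of everything else and uniform on $[\epsilon,2\epsilon]^2$, and put
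\[
F=(B,s,u,x^{[s]},\tx^{[u]}).
\]
Then $I(\omega;F)\le2\epsilon+o(1)$. Let $K$ be the covariance matrix of $(x,\tx)$ given $F$. The average over the square of a second derivative of $f$ is determined by the gradient on the boundary, so these averages converge. By (G2), for $i=1,2$,
\begin{gather*}
\E\tr K_{ii}\ge1-4\epsilon-o(1),\\
\E\tr(K_{ii}-\Id)^2\le16\epsilon^2+o(1),\\
1-8\epsilon-o(1)\le\E\tr K_{21}K_{12}\le1+o(1).
\end{gather*}
Take a measurable singular value decomposition $K_{21}=\sum_j\sigma_ju_jv_j^T$, and let $U=\sum_ju_jv_j^T$. Since $K$ is positive semidefinite, $\sigma_j\le1+e_j$, where
\[
2e_j=u_j^T(K_{22}-\Id)u_j+v_j^T(K_{11}-\Id)v_j .
\]
Here $\frac1n\E\sum_je_j^2\le16\epsilon^2+o(1)$. From $\sigma_j\ge\sigma_j^2-\sigma_je_j$ and Cauchy--Schwarz we get
\[
\tfrac1n\E\sum_j\sigma_j\ge1-12\epsilon-o(1).
\]
The conditional means of $x$ and $\tx$ given $F$ have squared norms at most $4\epsilon+o(1)$. Therefore $\ip{\tx}{Ux}\ge1-16\epsilon-o(1)$. Letting $\epsilon\to0$ sufficiently slowly gives (ii) and (iv).
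\end{IEEEproof}

\step{Step 4: Composing translations.}

Fix a point $\omega$. Apply Lemma~\ref{lem:lin} with trivial $E$ to obtain $F_0,z_0,U_0$. For $k=1,2,3$ in turn, apply it with $E=F_{k-1}$ to obtain $F_k,z_k,U_k$. Let $T_k$ be the conditional law of the new point given $(\omega,F_k)$ in the $k$-th application.

The kernel $T_k$ may be applied to any point whose joint law with $F_k$ is that of $(\omega,F_k)$. It adds $z_k$ to the label, and it multiplies the vector by $U_k$ up to an error of norm $o(1)$. For $k\ge1$, the joint law of the resulting point with $F_{k-1}$ is that of $(\omega,F_{k-1})$, so the kernels of lower index may be applied next.

For nonempty $\cI\subseteq\{1,2,3\}$, apply the kernels $T_k$, $k\in\cI$, to $\omega$ in decreasing order of $k$. This gives a point $\omega_\cI$ with
\[
a_\cI=a+z_\cI,\qquad\|x_\cI-U_\cI x\|=o(1).
\]
Here $z_\cI=\sum_{k\in\cI}z_k$, and $U_\cI$ is the product of the $U_k$, $k\in\cI$, with indices increasing from left to right. The pair $(\omega_\cI,F_0)$ has the law of $(\omega,F_0)$. With $k=\max\cI$,
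\[
H(z_\cI|F_0)\ge H(z_k|F_{k-1})=\ell-o(1).
\]
Since $F_3$ determines $z_\cI$ and is light for $\omega$, it follows that
\begin{equation}\label{eq:indep}
H(a,a_\cI|F_0)=2\ell-o(1).
\end{equation}

\step{Step 5: The matrices are nearly skew-symmetric.}

\begin{lemma}\label{lem:skew}
For every nonempty $\cI\subseteq\{1,2,3\}$, the matrix $M=U_\cI+U_\cI^T$ satisfies $\E\tr M^2=o(1)$.
\end{lemma}
\begin{IEEEproof}
Write $E=F_0$, $F=F_3$, $z=z_\cI$, $\omega_1=\omega$ and $\omega_2=\omega_\cI$. We construct a third point $m$ correlated with $x_1+x_2$, and evaluate $\ip{x(m)}{Mx(m)}$ in two ways.

Let $s=P/2$, $\gamma=\cN(0,(1+s)\Id)$ and
\[
G=\sqrt{s/2}\,(x_1+x_2)+N ,
\]
with fresh noise $N$. We may write $G=(Y_1+Y_2)/\sqrt2$, where $Y_i=\sqrt s\,x_i+N_i$. By (\ref{eq:indep}), $I(Y_1;Y_2|E)=o(1)$. Lemma~\ref{lem:white}(i) then gives $\KL(P_{Y_1,Y_2|E}\|\gamma\otimes\gamma)=o(1)$, and so $\KL(P_{G|E}\|\gamma)=o(1)$. With (G3), this implies $\|G\|^2\to1+s$ and
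\begin{equation}\label{eq:hG}
h(G|E)=h_0+c(s)-o(1).
\end{equation}
By (G3) again, we can draw $G^\circ$ given $(G,E)$ so that $\|G-G^\circ\|=o(1)$ and $(G^\circ,E)$ has the law of $(Y_1,E)$. Draw $m$ given $(G^\circ,E)$ so that $(m,G^\circ,E)$ has the law of $(\omega_1,Y_1,E)$.

\emph{First evaluation.} Let $\theta=\sqrt s/(1+s)$ and $\xi=x(m)-\theta G^\circ$. Then $\|\xi\|^2\le1/(1+s)$. The point $m$ is conditionally independent of $F$ given $(G^\circ,E)$, so by (\ref{eq:sat})
\begin{align*}
I(\xi;\xi^{[P-s]}|G^\circ,F)&=c(P)-c(s)-o(1)\\
&=c\Big(\frac{P-s}{1+s}\Big)-o(1).
\end{align*}
Parts (ii) and (iii) of Lemma~\ref{lem:white} give
\[
\ip{x(m)}{Mx(m)}=\theta^2\ip{G}{MG}+\frac{\E\tr M}{1+s}+o(1).
\]
Now $\|x_1+x_2-(\Id+U_\cI)x_1\|=o(1)$, and orthogonality gives
\[
(\Id+U_\cI)^TM(\Id+U_\cI)=2M+M^2 .
\]
Since $F$ is light for $\omega_1$, Lemma~\ref{lem:white}(iii) yields
\[
\ip{G}{MG}=(1+s)\E\tr M+\tfrac s2\E\tr M^2+o(1).
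\]
Consequently
\begin{equation}\label{eq:first}
\ip{x(m)}{Mx(m)}=\E\tr M+\frac{s\theta^2}2\E\tr M^2+o(1).
\end{equation}

\emph{Second evaluation.} We claim that $F$ is light for $m$. Given the claim, Lemma~\ref{lem:white}(iii) shows that the left side of (\ref{eq:first}) is $\E\tr M+o(1)$, and the lemma follows.

Let $\Delta=(\omega_1,\omega_2,m)$. Apply $T_0$ independently to its three members to obtain $\Delta^*=(\omega_1^*,\omega_2^*,m^*)$, and put $G^*=U_0G$. By the chain rule,
\begin{multline*}
I(E;\Delta^*)\le I(E;\omega_1^*,\omega_2^*)+I(E;G^*|\omega_1^*,\omega_2^*)\\
+I(m^*;E,\omega_1^*,\omega_2^*|G^*).
\end{multline*}
The first term is $o(1)$ by (\ref{eq:indep}).

The second term is $o(1)$ because $h(G^*|\omega_1^*,\omega_2^*,E)\ge h_0$, whereas $\|G^*-\sqrt{s/2}(x_1^*+x_2^*)\|\to1$ implies $h(G^*|\omega_1^*,\omega_2^*)\le h_0+o(1)$.

For the third term, data processing gives
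\begin{align*}
I(m^*;E,\omega_1^*,\omega_2^*,G^*)&\le I(m^*;E)+I(m;G^\circ|E)\\
&\le c(s)+o(1).
\end{align*}
On the other hand, $h(G^*)\ge h(G|E)$ and $\|G^*-\sqrt s\,x(m^*)\|\to1$. By (\ref{eq:hG}), $I(m^*;G^*)\ge c(s)-o(1)$. So the third term is also $o(1)$, and $I(E;\Delta^*)=o(1)$. The same argument without the stars gives $I(E;\Delta)=o(1)$.

Since $E$ determines $z_0$ and $H(z_0)=\ell-o(1)$, we have $H(z_0|\Delta^*)=\ell-o(1)$. The label $a_m$ of $m$ is the label of $m^*$ minus $z_0$. \emph{Because $\cA$ is abelian}, $z=a_2^*-a_1^*$ is a function of $\Delta^*$. Hence
\[
H(a_m|z)\ge H(a_m|\Delta^*)=H(z_0|\Delta^*)=\ell-o(1),
\]
that is, $I(m;z)=o(1)$. Finally,
\[
I(m;F)\le I(m;z)+I(\omega_1,\omega_2;F|z)+I(m;F|\omega_1,\omega_2).
\]
The middle term is at most $I(a_1;F)+o(1)=o(1)$. The last term equals $I(m;E|\omega_1,\omega_2)$, since $m$ is conditionally independent of $F$ given $(E,\omega_1,\omega_2)$. It is therefore at most $I(E;\Delta)=o(1)$. This proves the claim.
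\end{IEEEproof}

\step{Step 6: The contradiction.}

For random matrices write $L\approx L'$ if $\E\tr(L-L')^T(L-L')=o(1)$. This relation is preserved under multiplication by orthogonal matrices. By Lemma~\ref{lem:skew}, $U_k^T\approx-U_k$, and for $j<k$
\[
-U_jU_k\approx(U_jU_k)^T\approx U_kU_j .
\]
These are the anticommutation relations of Hurwitz's theorem on composition algebras. They imply
\[
(U_1U_2U_3)^T\approx-U_3U_2U_1\approx U_1U_2U_3 .
\]
But Lemma~\ref{lem:skew} also gives $(U_1U_2U_3)^T\approx-U_1U_2U_3$. Hence $U_1U_2U_3\approx0$, which is impossible for an orthogonal matrix. Part (a) is proved. \hfill$\blacksquare$

\subsection{Proof of Part (b)}
We first show that it is enough to dominate the decoding errors by a translation-invariant law.

\begin{lemma}\label{lem:repair}
Let a channel from $\cA$ to $\cA\cup\{?\}$ satisfy $Q(a,a)\ge1-\epsilon$ and $Q(a,a+z)\le\nu(z)$ for all $a$ and all $z\ne0$, where $\sum_{z\ne0}\nu(z)\le\epsilon\le\frac1{10}$. Then its output can be randomly processed so that the symmetry condition holds exactly and the output equals the input with probability at least $1-4\epsilon$.
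\end{lemma}
\begin{IEEEproof}
Regard $Q$ as a square matrix indexed by $\cA$, and write $Q=Q_0(\Id+O)$, where $Q_0$ is its diagonal part. Let $\Gamma$ have zero diagonal and $\Gamma(a,a+z)=\nu(z)/(1-\epsilon)^2$. The row sums of $\Gamma$ are at most $2\epsilon$. So $L=(\Id-\Gamma)^{-1}$ is translation invariant, satisfies $L\ge\Id$ entrywise, and has row sums at most $1/(1-2\epsilon)$. We have
\[
Q^{-1}L=(\Id-O^2)^{-1}(\Id-O)Q_0^{-1}L .
\]
This matrix is nonnegative, because $(\Id-O)Q_0^{-1}L\ge L-\Gamma L=\Id$. By diagonal dominance, the absolute row sums of $Q^{-1}$ are at most $1/(1-2\epsilon)$. Hence $T=(1-2\epsilon)^2Q^{-1}L$ is substochastic.

Process outputs in $\cA$ by $T$, sending all remaining probability to $?$. The resulting matrix is $QT=(1-2\epsilon)^2L$. The symmetry condition holds with $\tau_\beta(b)=b-\beta$ and $\tau_\beta(?)={?}$.
\end{IEEEproof}

Fix $0<R<\min\{C,R_0(P)+D\}$ and a small $\delta>0$. Now $o(\cdot)$ refers to $n\to\infty$. The scheme will have length $n+1$. Put
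\[
\alpha=\sqrt r,\qquad\sigma^2=\alpha^2+(1-\alpha)^2P=2P(1-\alpha).
\]
Let $q$ be a prime in $[e^{nR},2e^{nR}]$, and let $\cA=\mathbb{Z}_q$.

By Rogers' theorem \cite{Rogers}, there is a lattice $\Lambda\subset\RR^n$ with covering radius $\sqrt{nP}$ and covolume $(2\pi eP)^{n/2}e^{o(n)}$. Let $\zeta$ be uniform on $q^{-1}\Lambda/\Lambda$. The lattice $q^{-1}\Lambda$ has covering radius $\sqrt{nP}/q$. Comparing volumes, for fixed $\rho>0$ and uniformly in $y\in\RR^n$,
\begin{equation}\label{eq:count}
\Pr\{\mathrm{dist}(y,\zeta+\Lambda)\le\sqrt{n\rho}\}\le(\rho/P)^{n/2}e^{o(n)} .
\end{equation}

For $w\in\RR^n/\Lambda$ let $\bar w$ be a shortest representative, and put
\[
\phi(w)=\big(\bar w,\sqrt{nP-|\bar w|^2}\big)\in\RR^{n+1}.
\]
Say that $y\in\RR^{n+1}$ \emph{accepts} $w$ if
\[
|y|^2\ge n(1+P-\delta),\qquad|\alpha y-\phi(w)|^2\le n(\sigma^2+\delta).
\]
Let $\pi(w,\zeta)$ be the probability that $\phi(w)+N$ accepts $w+\zeta$. The law of large numbers gives $\pi(w,0)\to1$, uniformly in $w$. We need two further bounds, which follow from the identities
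\begin{align}
|\phi-\alpha^2y|^2&=\alpha|u|^2+(1-\alpha)\big(|\phi|^2-\alpha^3|y|^2\big),\label{eq:id1}\\
|y-\phi|^2&=|u|^2/\alpha+(1-\alpha)\big(|y|^2-|\phi|^2/\alpha\big),\label{eq:id2}
\end{align}
where $u=\alpha y-\phi$.

\emph{An average bound.} By (\ref{eq:id1}), if $y$ accepts $w$ then $|\phi(w)-\alpha^2y|^2\le n(r+2\delta)$. Let $\bar\pi(\zeta)$ be the average of $\pi(w,\zeta)$ over uniform $w$. Since $P/r=1+P$, (\ref{eq:count}) gives
\begin{equation}\label{eq:avg}
\E\,\bar\pi(\zeta)\le e^{-n(C-O(\delta))+o(n)} .
\end{equation}

\emph{A uniform bound.} Let $y=\phi(w)+N$ and $u=\alpha y-\phi(w)$. By (\ref{eq:id2}), on the event $|y|^2\ge n(1+P-\delta)$ the density of $u$ is at most
\[
\lambda=\alpha^{-(n+1)/2}\exp\big(-\tfrac n2[(1-\alpha)^2(1+P)-\delta]\big)
\]
times that of $\cN(0,\alpha\Id)$. If $y$ accepts $w+\zeta$, then the first $n$ coordinates of $u$ lie within $\sqrt{n(\sigma^2+\delta)}$ of $\zeta+\Lambda$. Hence, for every $w$, we have $\pi(w,\zeta)\le b(\zeta)$, where
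\[
b(\zeta)=\lambda\Pr\big\{\mathrm{dist}(\sqrt\alpha N',\zeta+\Lambda)\le\sqrt{n(\sigma^2+\delta)}\big\}
\]
and $N'$ is standard Gaussian in $\RR^n$. Substituting for $\alpha$ and $\sigma^2$ shows that
\[
\tfrac12\log\frac{\alpha P}{\sigma^2}+\tfrac12(1-\alpha)^2(1+P)=R_0(P).
\]
So (\ref{eq:count}) gives
\begin{equation}\label{eq:unif}
\E\,b(\zeta)\le e^{-n(R_0(P)-O(\delta))+o(n)} .
\end{equation}

Let $k=\lfloor e^{nD}\rfloor$. For $v\in q^{-1}\Lambda/\Lambda$ and nonzero $z\in\mathbb{Z}_q$, put
\[
\nu(z)=2\bar\pi(zv)+\frac{3\log q}{k}\,b(zv).
\]
If $v$ is uniform then so is $zv$. By (\ref{eq:avg}) and (\ref{eq:unif}), for small enough $\delta$ we can fix $v$ with $\sum_{z\ne0}\nu(z)\to0$.

Next, following Ahlswede's elimination technique \cite{Ahlswede78}, choose $w_1,\dots,w_k$ independently and uniformly in $\RR^n/\Lambda$. For fixed $a$ and $z\ne0$, the variables $\pi(av+w_j,zv)/b(zv)$ are independent and lie in $[0,1]$. A variable $\chi\in[0,1]$ satisfies $\E e^\chi\le e^{2\E\chi}$. By Markov's inequality,
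\begin{equation}\label{eq:dom}
\frac1k\sum_{j=1}^k\pi(av+w_j,zv)\le\nu(z)
\end{equation}
fails with probability at most $q^{-3}$. We may therefore fix the $w_j$ so that (\ref{eq:dom}) holds for all $a$ and all $z\ne0$.

Let $\Theta$ be uniform on $\{1,\dots,k\}$, and transmit $\sqrt PX=\phi(av+w_\Theta)$. The receiver outputs $\hat a$ if it is the unique symbol for which $Y$ accepts $\hat av+w_\Theta$, and outputs $?$ otherwise. By (\ref{eq:dom}), Lemma~\ref{lem:repair} applies with $\epsilon\to0$. The resulting scheme is symmetric and has dither rate at most $D$. By Fano's inequality its rate is at least $R-o(1)$. Part (b) is proved. \hfill$\blacksquare$

\section{Application: Linear Codes over Rings on the AWGN Channel}
Let $\mathcal C$ be a linear code over a finite ring. Suppose its symbols are sent by independent uses of a modulator and front end satisfying the symmetry condition, with dither rate $D$. Suppose also that the power constraint holds on average over the codewords. By \cite{Flanagan}, the LP and SP error rates are then independent of the codeword.

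The whole arrangement is itself a symmetric scheme, whose group is the additive group of $\mathcal C$. Let $n$ be the total number of real channel uses. Theorem~\ref{thm:main}(a) and Fano's inequality show that any decoder with codeword error probability $P_e$ satisfies
\[
(1-P_e)\frac{\log|\mathcal C|}{n}\le C-\eta(P)+D+\frac{\log2}{n}.
\]
Thus no choice of ring, constellation, labeling, shaping method or receiver processing lets a system satisfy the symmetry condition and approach capacity with vanishing dither rate.

The cost is small at both ends of the range of $P$. Expanding $R_0$ gives
\[
C-R_0(P)=\frac1{4P}+O(P^{-2}),\qquad P\to\infty .
\]
By Theorem~\ref{thm:main}(b), the loss without dither is asymptotically at most half of the loss $\frac12\log(1+1/P)$ of the undithered modulo-lattice channel. A dither rate of $C-R_0(P)$ removes the loss entirely. As $P\to0$, binary antipodal signaling is symmetric and loses only $O(P^4)$.

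Two hypotheses of part (a) cannot be dropped. The symmetry must be exact, since any reliable code with its decoder gives a channel close to a noiseless one in total variation. The group must also be abelian. Indeed, let the input be a permutation of $n$ letters, applied to the coordinates of a fixed vector, and let $S=Y$. The analogue of the symmetry condition holds without dither. The transmitted vector is uniform on a type class, and for suitable types the rate approaches $C$.

The proof of part (a) does not give a value for $\eta(P)$. It remains open whether the coefficient $1/4$ in the high-SNR loss is optimal.

\end{document}
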